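# Memoryless Sources without a Computable Optimizer for the Rate Distortion Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate distortion function of a memoryless source is the value of a convex optimization problem over test channels. For finite alphabets, Huffmann and Boche showed that no algorithm finds an optimal test channel from a description of the problem. Each single computable problem on finite alphabets nevertheless has a computable optimizer. In this paper we ask whether this remains true for standard distortion measures on continuous alphabets, and how non-computable the optimizers of one source can be.

For squared error we construct a computable source in the plane with a computable rate distortion function such that, on an interval of distortion levels, every oracle computing an optimal test channel also computes a completion of Peano arithmetic. This is sharp, since such a completion computes an optimizer for every computable source in $\mathbb R^k$ at every computable positive level. We also give a bounded computable source in $\mathbb R^4$ without computable optimizers on an interval of levels.

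For continuous signals under the supremum norm, a bounded computable source can have optimal test channels but no hyperarithmetical one, and the existence of an optimal test channel is a $\Sigma^1_1$-complete problem.

## I. Introduction

Rate distortion theory determines the smallest rate at which a source can be described within a given distortion [1], [2]. For a memoryless source this rate is an infimum of mutual information over test channels, and the output distribution of an optimal test channel is used to draw the codebook. Closed form solutions are rare, so both the value and the optimizer are usually sought numerically [3].

The two tasks differ from the point of view of computability. Boche, Schaefer and Poor [4] proved that capacity achieving input distributions cannot be computed from the channel. Lee, Boche and Kutyniok [5] obtained similar results for other optimizers. Huffmann and Boche [6] proved the corresponding statement for rate distortion problems on finite alphabets. Their first construction uses two erasure letters which are tied until a Turing machine halts and breaks the tie.

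The results of [6] exclude one algorithm for a whole family of problems. The theorem of Specker [7], which motivates that paper, is of a stronger kind. It gives *one* computable function with no computable point of maximum. This cannot happen for rate distortion problems on finite alphabets, where the optimizers form an effectively closed convex subset of a cube. The projection of such a set to the first coordinate is a computable point or contains a rational number. Fixing this coordinate and continuing gives a computable optimizer (cf. [8]).

This leaves the following question. *Is there a single computable memoryless source which, under a standard distortion measure, has a computable rate distortion function but no computable optimal test channel? If so, what is needed to compute one?*

In infinite dimensions, abstract convex problems without computable solutions are known [9]. There are also computable Gaussian channels with coloured noise for which already the capacity is not computable [10]. In our question the value is computable and the distortion measure is prescribed. We cannot add erasure letters or perturb their distortions, so every tie has to be produced by the source.

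For squared error and a finite source on the line the optimizer is unique [11], and its certified computation is studied in [12]. In the plane, Soloff, Guntuboyina and Sen [13] found a three point example with several optimizers. These papers use the equivalent language of Gaussian mixture likelihoods. The example of [13] is the building block of our squared error constructions. For general alphabets, sufficient conditions for the existence of an optimizer are given in [14], [15]. Examples without one appear in [15] and, for quantizers in Banach spaces, in [16]. We know of no earlier answer to the question above.

In this paper we answer it for two distortion measures. For squared error in any dimension $k\ge2$, the oracles which suffice for all computable sources are exactly those of PA degree. For the supremum norm on $C[0,1]$, which is used in coding random signals [17], no hyperarithmetical oracle suffices. In particular, no finite iteration of the halting problem does.

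## II. Notation

Logarithms are natural, $h$ is the binary entropy function and $\mathbb N=\{0,1,\dots\}$. We write $I_n$ for the modified Bessel functions. The source and reproduction alphabets are the same space $\mathcal X$. We consider two cases:

- *squared error*, where $\mathcal X=\mathbb R^k$ and $d(x,y)=|x-y|^2$;
- *the supremum norm*, where $\mathcal X=C[0,1]$ and $d(x,y)=\|x-y\|_\infty$.

The set of finite strings of natural numbers is $\mathbb N^{<\mathbb N}$. The empty string is $\varnothing$, and $\sigma n$ is the string $\sigma$ followed by $n$. Strings of equal length are compared coordinatewise. A *tree* is a non-empty set of strings closed under taking initial segments. A *path* is an infinite sequence all of whose initial segments lie in the tree.

## III. Prerequisites from Information Theory

We identify a test channel for the source $P$ with the joint law $\pi$ of $(X,Y)$, where $X\sim P$. The law of $Y$ is its *output law*. The rate distortion function is
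$$R(D)=\inf\{I(X;Y):\ \mathbb E[d(X,Y)]\le D\},$$
and $\mathcal P_{\rm opt}(D,P)$ is the set of test channels attaining this infimum. If $P$ has a finite second moment, then $R$ is finite, convex and hence continuous on $(0,\infty)$.

We use the classical optimality conditions [2], [14] in the following form.

**Lemma 1.** *Let $\lambda>0$ and $g=e^{-\lambda d}$. Let $z>0$ satisfy $\log z\in L^1(P)$ and*
$$F(y):=\int\frac{g(x,y)}{z(x)}\,dP(x)\le1\quad\text{for all }y.\tag{1}$$
*Call a probability measure $Q$ matched if*
$$\int g(x,y)\,dQ(y)=z(x)\quad\text{for $P$-almost all }x,\tag{2}$$
*and then put $\pi_Q=(g/z)\,P\otimes Q$.*

*(a) A matched $Q$ is concentrated on $\{F=1\}$, and $\pi_Q$ is a test channel with output law $Q$.*

*(b) Every test channel satisfies $I(X;Y)+\lambda\mathbb E[d]\ge-\int\log z\,dP$. Equality holds exactly for the channels $\pi_Q$ with $Q$ matched.*

*(c) If some $\pi_Q$ has distortion $D$, then $\mathcal P_{\rm opt}(D,P)$ consists of all $\pi_Q$ with distortion $D$.*

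*Proof.* By (2), the first marginal of $\pi_Q$ is $P$. Its second marginal $F\,Q$ therefore has mass one, which together with (1) gives (a).

Let $\pi$ have output law $Q$, finite information and finite distortion. The measure $\mu=(g/z)P\otimes Q$ has mass $m=\int F\,dQ\le1$, and
$$I(X;Y)+\lambda\mathbb E[d]+\int\log z\,dP=D_{\rm KL}(\pi\,\|\,\mu/m)-\log m\ge0 .$$
Equality means $\pi=\mu$, and then $Q$ is matched. Conversely, $\pi_Q$ has information density $-\lambda d-\log z$ and so attains equality. This proves (b), and (c) follows from (b). ∎

For squared error there is a converse [14]. Suppose that $P$ has a finite second moment, that $\pi$ is optimal at level $D$, and that $R$ has a supporting line of slope $-\lambda<0$ at $D$. If $Q$ is the output law of $\pi$, then $z=\int g\,dQ$ satisfies the hypotheses of Lemma 1 and $\pi=\pi_Q$.

## IV. Analytic Calculation of a Tie under Squared Error

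In this section, and in both squared error constructions, we take $\lambda=1/2$, so that $g(x,y)=e^{-|x-y|^2/2}$. Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors with sum zero. Put
$$r^2=\tfrac83\log2,\qquad\kappa=e^{-r^2/2},\qquad y_0=0,\qquad y_j=\tfrac r2u_j\quad(j=1,2,3).$$
The numbers $G_{ij}=g(ru_i,y_j)/\kappa$, for $1\le i\le3$ and $0\le j\le3$, form the matrix
$$G=\begin{pmatrix}1&2&\frac12&\frac12\\[2pt]1&\frac12&2&\frac12\\[2pt]1&\frac12&\frac12&2\end{pmatrix}.$$
Column $0$ is the average of the other three, and any three columns are linearly independent. The conditional distortions $e_j=\frac13\sum_iG_{ij}|ru_i-y_j|^2$ are
$$e_0=r^2,\qquad e_1=e_2=e_3=\tfrac34r^2=2\log2.\tag{3}$$

The next lemma is the example of [13, Lemma 2], which builds on a configuration of Duistermaat. It is also the phase transition of the three state mean field Potts model [18]. We include a proof.

**Lemma 2.** *The function $F_0(y)=\frac1{3\kappa}\sum_ig(ru_i,y)$ satisfies $F_0\le1$, with equality exactly at $y_0,\dots,y_3$.*

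*Proof.* If $\alpha$ is the angle between $y$ and $u_1$, then
$$F_0(y)=e^{-|y|^2/2}\sum_{m\in\mathbb Z}I_{3m}(r|y|)\cos(3m\alpha).$$
For $y\ne0$ all coefficients are positive. Hence every maximum lies on a ray through some $u_i$.

For $\phi(s)=\log F_0(sru_1)$ we have
$$\phi'(s)=r^2\Big(-s-\frac12+\frac32\cdot\frac{16^s}{16^s+2}\Big),$$
which vanishes at $s=0,\frac14,\frac12$. The derivative of the logistic function takes each value at most twice, so $\phi''$ has at most two zeros. By Rolle's theorem the three zeros of $\phi'$ are simple and there are no others. Thus the local maxima of $\phi$ are at $0$ and $\frac12$. The column sums of $G$ show that $F_0=1$ at both. ∎

The centre $y_0$ and the group $y_1,y_2,y_3$ will play the roles of the two erasure letters in [6].

## V. Prerequisites from Computable Analysis

A *computable Polish space* is a complete metric space with a dense sequence of *basic points* whose distances are uniformly computable. We use rational vectors in $\mathbb R^k$ and rational piecewise linear functions in $C[0,1]$. A *basic ball* is an open ball of rational radius around a basic point.

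An oracle *computes* a point if it computes a basic point within $2^{-n}$ of it for every $n$. A set is $\Pi^0_1$, or *effectively closed*, if its complement is a recursively enumerable (r.e.) union of basic balls.

The probability measures on such a space again form a computable Polish space under the Prokhorov metric. Its basic points are the finitely supported measures with rational masses at basic points. From a measure one can compute integrals of bounded computable functions, and approximate the masses of basic balls from below [19].

**Definition 1.** A source $P$ is *computable* if there is a computable sequence of basic measures $P_n$ such that $X\sim P$ and $X_n\sim P_n$ can be coupled with $\mathbb E\|X-X_n\|^2\le4^{-n}$. An oracle *computes a test channel* if it computes its joint law.

Such an oracle also computes the output law. Our negative results use only the output law. They therefore hold for every stronger notion of a computable test channel.

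**Definition 2.** Let $\mathcal K_j$, $j\in\{0,1\}$, be the set of numbers $n+1$ such that the $n$-th Turing machine outputs $j$ on input $n$. An oracle has *PA degree* if it computes a set which contains $\mathcal K_1$ and is disjoint from $\mathcal K_0$.

These are the oracles which compute a complete consistent extension of Peano arithmetic. None of them is computable. The halting problem has PA degree, and so do some strictly weaker oracles [20].

A set is *hyperarithmetical* if it is computable from the Turing jump iterated along a computable ordinal. This class is closed under the jump. A set of numbers is $\Sigma^1_1$ if it is defined by one existential quantifier over functions followed by an arithmetical condition. Kleene's $\mathcal O$ has the Turing degree of a complete $\Sigma^1_1$ set.

We use the following known results.

**Theorem 1** (see [20]–[22], and [8, Fact 1.2] for (d)).

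*(a) For a $\Pi^0_1$ set $S$, the condition $S\neq\emptyset$ is $\Sigma^1_1$ in a program for $S$. If it holds, $\mathcal O$ computes a point of $S$.*

*(b) Suppose in addition that for each $n$ one can compute a finite cover of $S$ by basic balls of radius $2^{-n}$. Then the condition $S=\emptyset$ is r.e. in these data. If $S\ne\emptyset$, every oracle of PA degree computes a point of $S$. If $S$ has only one point, this point is computable.*

*(c) There is a uniformly computable sequence of trees for which having a path is $\Sigma^1_1$-complete. Some computable tree has paths but no hyperarithmetical path. The set of all trees with a path is not Borel.*

*(d) There is a $\Pi^0_1$ subset of the circle $\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure at least $1/2$ and no computable point.*

Parts (a) and (b) are the usual basis theorems, applied to the sequences of basic points which approximate points of $S$. Part (d) is the singular covering theorem of Kreisel and Lacombe and of Zaslavskiĭ and Tseĭtin.

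**Lemma 3.** *If an oracle computes $Q$, and $U$ is a basic ball with $Q(U)>0$, then it computes a point of $U\cap\operatorname{supp}Q$.*

*Proof.* The ball $U$ is covered by the basic balls of at most half its radius whose centres and radii certify that their closures lie in $U$. One of them has positive mass, and the oracle finds such a ball by search. Repeating this step gives nested balls which shrink to the required point. ∎

## VI. Main Results and Discussion

We first show that the set of optimizers is effectively closed for both distortion measures.

**Lemma 4.** *Let $P$ and $D>0$ be computable. Then the set of rationals $\rho>R(D)$ is r.e. For rational $\rho$, the set $S_\rho$ of test channels with $\mathbb E[d]\le D$ and $I(X;Y)\le\rho$ is $\Pi^0_1$. So is $\mathcal P_{\rm opt}(D,P)$. All statements are uniform in the data.*

*Proof.* Write $d(x,y)=\|x-y\|^p$ with $p\in\{1,2\}$. We claim that $R(D)<\rho$ if and only if, for some $n$, a rational stochastic matrix from $\operatorname{supp}P_n$ to finitely many basic points satisfies
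$$I(X_n;Y)<\rho,\qquad\mathbb E[d(X_n,Y)]^{1/p}+2^{-n}<D^{1/p}.\tag{4}$$
Given (4), apply data processing and Minkowski's inequality to the Markov chain $X\to X_n\to Y$.

Conversely, let $R(D)<\rho$. By continuity of $R$, some test channel has information below $\rho$ and distortion below $D$. This remains true after a sufficiently fine finite quantization of $Y$. For large $n$ the chain $X_n\to X\to Y$ satisfies (4), and so does a nearby rational matrix. This proves the claim, and condition (4) is r.e.

Having first marginal $P$ is a $\Pi^0_1$ condition. So is the requirement that $\mathbb E[\min(d,m)]\le D$ for all $m$. By the Donsker–Varadhan formula,
$$I(X;Y)=\sup_f\Big\{\int f\,d\pi-\log\int e^f\,d(\pi_X\otimes\pi_Y)\Big\}.$$
Here $f$ may be restricted to a computable list of bounded Lipschitz functions of which every bounded continuous function is a bounded pointwise limit. Each term is computable from $\pi$, so $S_\rho$ is $\Pi^0_1$. Finally, $\mathcal P_{\rm opt}(D,P)=\bigcap_{\rho>R(D)}S_\rho$. ∎

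The answer to our question is the following corollary of Theorems 2, 3 and 5 below. The program computing the optimizer may depend on the source and on the level.

**Corollary 1.**

*(a) Consider squared error on $\mathbb R^k$ with $k\ge2$. An oracle computes an optimal test channel for every computable source and every computable $D>0$ if and only if it has PA degree.*

*(b) For the supremum norm on $C[0,1]$ there are a computable source and a rational $D$ such that $R(D)$ is computable and attained, but no hyperarithmetical oracle computes an optimal test channel.*

We begin with the positive half of (a). It also shows where a counterexample has to be sought.

**Theorem 2.** *Let $P$ be a computable source on $\mathbb R^k$ with squared error. Then $R$ is computable on $(0,\infty)$ and attained at every $D>0$. For computable $D>0$, every oracle of PA degree computes an optimal test channel. At such a level a computable optimizer exists if*

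*(i) $\operatorname{supp}P$ is not contained in the zero set of a non-zero real analytic function, as is the case when $P$ has a density, or*

*(ii) $k=1$ and $P$ has bounded support.*

*Proof.* Feasible channels satisfy $\mathbb E|Y|^2\le2\mathbb E|X|^2+2D$. By Chebyshev's inequality they are tight with a computable bound. Rounding locations and masses therefore gives the finite covers required in Theorem 1(b).

The sets $S_\rho$ with $\rho>R(D)$ are compact, nested and non-empty, so the infimum is attained. It follows that $\rho<R(D)$ is equivalent to $S_\rho=\emptyset$, which is r.e. Together with Lemma 4 this computes $R(D)$ from approximations of $D$. The claim on PA degrees is Theorem 1(b).

If $D\ge\mathbb E|X-\mathbb EX|^2$, the constant output $\mathbb EX$ is optimal and computable. For smaller $D$ it suffices to prove uniqueness under (i) or (ii), which is classical. Here $R$ has a supporting line of negative slope. By Lemma 1 and its converse, all optimal output laws have the same Gaussian convolution $\int g\,dQ$ on $\operatorname{supp}P$. Under (i) these real analytic functions agree everywhere, and so the laws agree.

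In case (ii), an infinite support satisfies (i). For $K$ atoms $x_i$ we argue as in [11]. The function $e^{\lambda y^2}F'(y)$ is a sum of $K$ exponentials with linear coefficients, so it has at most $2K-1$ real zeros. Hence $F$ has at most $K$ points of maximum. The corresponding columns $(g(x_i,y))_i$ are linearly independent, so (2) determines $Q$. ∎

The next theorem shows that the PA bound is attained in the plane.

**Theorem 3.** *For every $k\ge2$ there is a computable source on $\mathbb R^k$, with discrete support in a plane and exponentially decaying tails, which has the following property under squared error. For every $D\in[1.46,1.59]$, each oracle computing the output law of an optimal test channel has PA degree.*

The theorem follows from the next lemma with $\mathcal A_j=\mathcal K_j$. Embedding the plane in $\mathbb R^k$ multiplies $F$ by $e^{-|y'|^2/2}$, where $y'$ denotes the additional coordinates. It therefore leaves the matched laws unchanged.

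**Lemma 5.** *Let $\mathcal A_0,\mathcal A_1\subset\{1,2,\dots\}$ be disjoint r.e. sets. There is a computable source on $\mathbb R^2$, with discrete support and exponentially decaying tails, such that for every $D\in[1.46,1.59]$ each oracle computing an optimal output law for squared error computes a set containing $\mathcal A_1$ and disjoint from $\mathcal A_0$.*

*Proof.* We place one copy of the triangle of Section IV for each $n$, and remove its letter $y_j$ from the tie if $n\in\mathcal A_j$. The copies interact through the Gaussian tails. Since the perturbation breaking a tie can be arbitrarily small, this interaction must be cancelled exactly. We do so by a fixed point argument.

*Step 1: The constants.* For $\theta_n=(a_{n,1},a_{n,2},a_{n,3},b_n)\in\mathbb R^4$ let
$$f(\theta_n,y)=\frac1{3\kappa}\sum_{i=1}^3(1+a_{n,i})\,g\big((r+b_n)u_i,y\big).$$
Let $J$ be the $4\times4$ matrix whose row $j$ is the $\theta_n$-gradient of $f$ at $(0,y_j)$. With $\bar a=(a_1+a_2+a_3)/3$ we find
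$$J(a,b)_0=\bar a-rb,\qquad J(a,b)_j=\tfrac12(a_j+\bar a)-\tfrac34rb\quad(j=1,2,3).$$
The average of the last three entries minus the first is $rb/4$. So $J(a,b)=0$ forces $b=0$ and then $a=0$, and $J$ is invertible. We use maximum norms and the associated operator norms.

Fix a small rational $\tau\in(0,1/10)$ with $4\tau\|J^{-1}\|\le1$. The constants in all terms $O(\tau)$ below are absolute, so $\tau$ can be chosen small enough at the outset.

Choose a rational $\delta\in(0,\tau)$ such that $\|\theta_n\|\le\delta$ and $|y-y_j|\le\delta$ imply
$$\|\nabla_{\theta_n}f(\theta_n,y)-J_j\|_1\le\tau,\qquad\big|g((r+b_n)u_i,y)/\kappa-G_{ij}\big|\le\tau.\tag{5}$$

As $\theta_n\to0$, the function $f(\theta_n,\cdot)$ tends uniformly to $F_0$, which vanishes at infinity. By Lemma 2 there are rationals $\epsilon\in(0,\delta)$ and $\gamma\in(0,\tau)$ with $4\gamma\|J^{-1}\|\le\epsilon$ and
$$f(\theta_n,y)\le1-2\gamma\quad\text{if }\|\theta_n\|\le\epsilon\text{ and }\min_j|y-y_j|\ge\delta.\tag{6}$$

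For an integer $L$ and a sequence $\theta=(\theta_n)_{n\in\mathbb N}$ with $\|\theta\|\le\epsilon$ define
$$c_n=(nL,0),\qquad x_{n,i}=c_n+(r+b_n)u_i,\qquad F_\theta(y)=\sum_nf(\theta_n,y-c_n).$$
Let $B_{n,j}$ be the closed disc of radius $\delta$ around $c_n+y_j$. We choose $L$ so large that these discs are disjoint and two further conditions hold for all such $\theta$.

First, whenever $c_n$ is a centre nearest to $y$, the terms with $m\ne n$ contribute at most $\gamma$ to each of $F_\theta(y)$, the $\ell^1$ norm of its $\theta$-gradient, and
$$e_\theta(y)=\frac1{3\kappa}\sum_{m,i}(1+a_{m,i})\,|x_{m,i}-y|^2g(x_{m,i},y).$$
Second, for all $n$ and $i$,
$$\sum_{m\ne n}\sum_{j=0}^34^{|m-n|}\max_{y\in B_{m,j}}g(x_{n,i},y)/\kappa\le\gamma.\tag{7}$$
Both hold for large $L$, because the distances involved are at least $|m-n|L/2-2$.

*Step 2: Prescribing all the maxima.* Put $\eta_{n,j}=\gamma2^{-s}$ if $j\in\{0,1\}$ and $n$ enters $\mathcal A_j$ at stage $s$. Put $\eta_{n,j}=0$ otherwise. As in [6], this is a computable family of reals. We solve
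$$V_{n,j}(\theta):=\max_{B_{n,j}}F_\theta=1-\eta_{n,j}\quad\text{for all }n,j.\tag{8}$$

By (5), the choice of $L$ and the mean value theorem, every $y\in B_{n,j}$ satisfies
$$\big|F_\theta(y)-F_{\theta'}(y)-J(\theta_n-\theta'_n)_j\big|\le2\tau\|\theta-\theta'\|.$$
The linear term does not depend on $y$, so the same inequality holds for $V_{n,j}$. Hence the map
$$\Psi(\theta)_n=\theta_n-J^{-1}\big(V_{n,j}(\theta)-1+\eta_{n,j}\big)_{j=0}^3$$
has Lipschitz constant at most $1/2$.

Since $1\le V_{n,j}(0)\le1+\gamma$, we also have $\|\Psi(0)\|\le2\gamma\|J^{-1}\|\le\epsilon/2$. Thus $\Psi$ is a contraction of the closed $\epsilon$-ball of $\ell^\infty$, and its fixed point $\theta$ solves (8).

The series defining $F_\theta$ converges at a known rate, and maxima of computable functions on computable discs are uniformly computable. The iterates $\Psi^m(0)$ are therefore uniformly computable sequences. They satisfy $\|\Psi^m(0)-\theta\|\le2^{-m}$, so $\theta$ is computable.

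By (6), $F_\theta\le1-\gamma$ outside the discs. Consequently $F_\theta\le1$ everywhere. The set $\{F_\theta=1\}$ lies in the union of the discs with $\eta_{n,j}=0$, and it meets each of them.

*Step 3: The source.* Let $w_n=3\cdot4^{-n-1}$ and
$$p^{(0)}=\tfrac15(0,1,2,2),\qquad p^{(1)}=\tfrac15(3,0,1,1),\qquad\zeta=Gp^{(0)}=Gp^{(1)}=\tfrac1{10}(8,11,11).$$
Define
$$P(\{x_{n,i}\})=\tfrac13Cw_n\zeta_i(1+a_{n,i}),\qquad z(x_{n,i})=C\kappa w_n\zeta_i,$$
where the computable constant $C=1+O(\tau)$ normalizes $P$. The atoms and masses are computable, and the masses decay like $4^{-n}$. So $P$ is a computable source and $\log z\in L^1(P)$. The function $F$ in (1) is $F_\theta$, and Lemma 1 applies.

*Step 4: Every matched law separates the two sets.* A matched $Q$ is concentrated on the discs. Put $p_{n,j}=Q(B_{n,j})/(Cw_n)$. Equation (2) becomes
$$\sum_{m,j}\frac{w_m}{w_n}\,\bar g_{ni,mj}\,p_{m,j}=\zeta_i,\tag{9}$$
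where $\bar g_{ni,mj}$ is an average of $g(x_{n,i},\cdot)/\kappa$ over $B_{m,j}$.

All terms are non-negative, so (5) gives $p_{n,j}\le3$. Then (5) and (7) give $\|Gp_n-\zeta\|\le15\tau$.

If $n\in\mathcal A_0$, then $p_{n,0}=0$. If $n\in\mathcal A_1$, then $p_{n,1}=0$. In the latter case, independence of the remaining columns of $G$ gives $p_n=p^{(1)}+O(\tau)$, and so $p_{n,0}>1/2$.

An oracle for $Q$ computes $p_{n,0}$ by integrating a Lipschitz function which is $1$ on $B_{n,0}$ and $0$ on all other discs. It approximates $p_{n,0}$ within $1/8$ and accepts $n$ if the result exceeds $1/4$. The accepted set contains $\mathcal A_1$ and avoids $\mathcal A_0$.

*Step 5: Matched laws reach all the stated levels.* Choose $o_n\in\{0,1\}$, with $o_n=j$ whenever $n\in\mathcal A_j$. This choice need not be computable. In each disc $B_{n,j}$ with $j\ne o_n$ choose a point where $F=1$.

For measures on these points, (9) is a linear system in $\ell^\infty$. Its operator is within $4\tau$ of the block diagonal operator whose $n$-th block is $G$ without column $o_n$. The Neumann series gives a solution with $p_n=p^{(o_n)}+O(\tau)$, which is positive on all chosen points.

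The resulting measure $Q$ satisfies (2). Integrating (2) against $dP/z$ shows that its mass is $\int F\,dQ=1$. So $Q$ is matched.

On $B_{n,j}$ we have $e_\theta=e_j+O(\tau)$. By (3), the distortion of $\pi_Q$ is
$$\int e_\theta\,dQ=2\log2\,\Big(1+\frac15\sum_nw_no_n\Big)+O(\tau).$$
We are free to choose $o_0$, and $w_0=3/4$. For $o_0=0$ the main term is at most $2.1\log2<1.456$. For $o_0=1$ it is at least $2.3\log2>1.594$.

Mixtures of matched laws are matched, and the distortion is linear in $Q$. Hence every $D\in[1.46,1.59]$ occurs. By Lemma 1(c) all optimal output laws at these levels are matched, and Step 4 applies. ∎

This construction uses an unbounded support to keep the ties apart. In dimension four, a continuum of ties fits into a bounded source.

**Theorem 4.** *There is a computable source on $\mathbb R^4$, supported on three circles with a positive real analytic density on each, which has the following property under squared error. Its rate distortion function has a maximal straight segment over an interval $[D_0,D_1]$, where $D_1-D_0>1/5$, the level $D_0$ is computable and $D_1$ is not. For $D\in(D_0,D_1]$ no optimal test channel has a computable output law.*

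*Proof.* Write $\mathbb R^4=\mathbb C\times\mathbb R^2$. For $v\in\mathbb C$ put
$$F_1(v)=\int_{\mathbb T}g(2e^{2\pi\mathrm i\alpha},v)\,d\alpha=e^{-2-|v|^2/2}I_0(2|v|).$$
By the product formula for $I_0$, the function $\log I_0(2t)-t^2/2$ is strictly concave in $t^2$. Its slope in $t^2$ is $1/2$ at zero, and it tends to $-\infty$. So $F_1$ attains its maximum $\kappa_1$ on exactly one circle $|v|=t_*>0$. Being a unique maximizer, $t_*$ is computable.

The function $\psi(\alpha)=g(2e^{2\pi\mathrm i\alpha},t_*)/\kappa_1$ is a real analytic probability density on $\mathbb T$. Its Fourier coefficients $I_n(2t_*)/I_0(2t_*)$ are non-zero, so convolution with $\psi$ is injective on measures.

Let $E$ be the set of Theorem 1(d), and let $\nu_1=\nu_2$ be Lebesgue measure. Write $\mathbb T\setminus E$ as a disjoint union of a computable sequence of rational arcs $U_n$, which may be degenerate. Define $\nu_3$ by leaving Lebesgue measure unchanged on $E$ and moving the mass of each $U_n$ to finitely many rational points, by distances at most $2^{-n}$.

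Performing only the moves with $n<N$ approximates $\nu_3$ within $2^{-N}$. Hence $\nu_3$ is computable. Its absolutely continuous part is $\nu_1|_E$, so
$$q\le\nu_j\text{ for }j=1,2,3\quad\Longleftrightarrow\quad q\le\nu_1|_E.\tag{10}$$

On the circle $\{(2e^{2\pi\mathrm i\alpha},ru_i):\alpha\in\mathbb T\}$ give the source the density
$$p_i=\frac19\sum_{j=1}^3G_{ij}\,\psi*\nu_j$$
with respect to $d\alpha$, and put $z=3\kappa\kappa_1p_i$ there. These densities are positive, real analytic and computable, with total mass one. We obtain
$$F(v,y)=F_1(v)F_0(y)/\kappa_1\le1 .$$
Equality holds exactly on the four circles $\{|v|=t_*\}\times\{y_j\}$.

A matched law therefore consists of four measures $q_0,\dots,q_3$ on $\mathbb T$. Condition (2) reads
$$\sum_{j=0}^3G_{ij}\,\psi*q_j=\frac13\sum_{j=1}^3G_{ij}\,\psi*\nu_j\qquad(i=1,2,3).$$
By the injectivity of the convolution and the column relation of $G$, this is equivalent to $q_j=(\nu_j-q_0)/3$ for $j=1,2,3$. By (10), the matched laws correspond exactly to the measures $0\le q_0\le\nu_1|_E$.

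By (3), the distortion is $D_0+\frac{r^2}4q_0(\mathbb T)$, where
$$D_0=2\log2+\int_{\mathbb T}|2e^{2\pi\mathrm i\alpha}-t_*|^2\psi(\alpha)\,d\alpha$$
is computable. Since optimizers exist, Lemma 1 shows that the segment of slope $-1/2$ ends exactly at $D_0$ and at $D_1=D_0+\frac{r^2}4\nu_1(E)$. We have $D_1-D_0\ge r^2/8>1/5$.

For $D\in(D_0,D_1]$, every optimizer has $q_0\ne0$ with support in $E$. If its output law were computable, Lemma 3 would give a computable point of $E$, which is impossible.

Finally, suppose that $\nu_1(E)$ were computable. Then Lebesgue measure restricted to the complement of $U_0\cup\dots\cup U_N$ would converge to $\nu_1|_E$ at a computable rate. Lemma 3, applied to the normalized limit, would again give a computable point of $E$. Hence $D_1$ is not computable. ∎

The bound in Theorem 2 rests on compactness. Under the supremum norm, a reproduction signal must be continuous, but the distortion constraint gives no control over its modulus of continuity. This allows much stronger non-computability.

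**Theorem 5.** *Consider $C[0,1]$ with the supremum norm. There is a non-degenerate interval $\mathcal D\subset(0,\infty)$ for which the following hold.*

*(a) Some bounded computable source of finite entropy has a rate distortion function which is computable and positive on $\mathcal D$. At every $D\in\mathcal D$ it has optimal test channels, but no hyperarithmetical oracle computes the output law of any of them.*

*(b) For each rational $D\in\mathcal D$, the set of programs for computable sources with $\mathcal P_{\rm opt}(D,P)\ne\emptyset$ is $\Sigma^1_1$-complete. The set of all sources with this property is not Borel in the weak topology.*

*In the other direction, if a computable source has an optimal test channel at a computable $D>0$, then $\mathcal O$ computes one.*

The theorem will follow from the next lemma.

**Lemma 6.** *There are a non-degenerate interval $\mathcal D$ and a computable map $T\mapsto P_T$ from trees to bounded sources of finite entropy on $C[0,1]$ with the following properties. On $\mathcal D$, the rate distortion function of $P_T$ is positive, computable and independent of $T$. For $D\in\mathcal D$, an optimal test channel exists if and only if $T$ has a path. If $T$ is computable and an oracle computes an optimal output law at such a level, then its jump computes a path of $T$.*

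*Proof.* We use the standard upward closure
$$T^\uparrow=\{\sigma:\ \sigma'\le\sigma\text{ for some }\sigma'\in T\text{ of the same length}\}.$$
This is a tree which is decidable from $T$.

*Step 1: The source.* List all strings computably and without repetition as $\sigma_0=\varnothing,\sigma_1,\dots$. For $\sigma=\sigma_n$ put $\epsilon_\sigma=2^{-n}$, and call $[2^{-2n-3},2^{-2n-2}]$ the *block* of $\sigma$.

In each block choose computably a sequence of disjoint, non-degenerate, closed rational intervals $S_{\sigma,m}$, $m\in\mathbb N$. They are ordered from left to right and converge to the right endpoint of the block.

We call $v=(\sigma,m)$ a *site* and write $\epsilon_v=\epsilon_\sigma$. Let $t_v$ be the midpoint of $S_v$. Let $\phi_v$ be the tent function on $S_v$ with value $1+\epsilon_v$ at $t_v$.

A *constraint* $(v,v',s)$, with $s=\pm1$, requires a sign assignment $\chi$ on the sites to satisfy $\chi(v')=s\chi(v)$. We use the following constraints.

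1. $((\sigma,2n),(\sigma,2n+2),+1)$ for all $\sigma$ and $n$.
2. $((\sigma,2n+1),(\sigma n,0),+1)$ for all $\sigma$ and $n$.
3. For each $\sigma\ne\varnothing$, the constraint $((\varnothing,0),(\sigma,0),-1)$ if $\sigma\notin T^\uparrow$, and a further copy of $((\varnothing,0),(\varnothing,2),+1)$ otherwise.

Number the places in this list by $\ell\in\mathbb N$, independently of $T$. If constraint $\ell$ is $(v,v',s)$, put
$$x_\ell=\phi_v+s\phi_{v'},\qquad\delta_\ell=\|x_\ell\|_\infty-1=\max(\epsilon_v,\epsilon_{v'}).$$
The numbers $\delta_\ell$ do not depend on $T$.

Let $\psi_1,\psi_2$ be rational tent functions of height $1$ with disjoint supports in $[\frac12,1]$. The source $P_T$ is the law of
$$X=Bx_M+N.$$
Here $B$, $M$ and $N$ are independent, $B$ is a fair sign, $\Pr\{M=\ell\}=2^{-\ell-1}$, and $N$ is uniform on the four functions $\pm\psi_1\pm\psi_2$. This source is computable from $T$, has finite entropy and satisfies $\|X\|_\infty\le2$.

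*Step 2: The lower bound on the rate.* Fix $\lambda\in(0,1]$ and $y\in C[0,1]$. Let $f_b$ be the distance between $bx_\ell$ and $y$ on $[0,\frac12]$. Let $W$ be the distance between $N$ and $y$ on $[\frac12,1]$.

The four values of $N$ have mutual distance $2$. If one of them gives $W=1-s$ with $0<s\le1$, the others give $W\ge1+s$. Since $1\le e^{\lambda s}\le3$, we have $e^{\lambda s}+3e^{-\lambda s}\le4$. In every case, therefore, $\mathbb E[e^{-\lambda W}]\le e^{-\lambda}$. It follows that
$$\mathbb E\big[e^{-\lambda\max(f_b,W)}\big]\le e^{-\lambda}\alpha_b,\qquad\alpha_b:=\min\big(1,e^{-\lambda(f_b-1)}\big).$$

The triangle inequality gives $f_++f_-\ge2+2\delta_\ell$, so $\alpha_+\alpha_-\le e^{-2\lambda\delta_\ell}$. Hence
$$\alpha_++\alpha_-=1+\alpha_+\alpha_--(1-\alpha_+)(1-\alpha_-)\le1+e^{-2\lambda\delta_\ell}.\tag{11}$$

The number $\delta_M=\|X\|_\infty-1$ is a function of $X$. By (11), condition (1) holds for
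$$z(X)=\tfrac12e^{-\lambda}\big(1+e^{-2\lambda\delta_M}\big).$$
Put $\beta_\ell=1/(1+e^{2\lambda\delta_\ell})$ and
$$\Delta(\lambda)=1+\sum_\ell2^{-\ell}\delta_\ell\beta_\ell,\qquad\varrho(\lambda)=\sum_\ell2^{-\ell-1}\big(\log2-h(\beta_\ell)\big)>0.$$
Then $-\mathbb E[\log z]=\varrho(\lambda)+\lambda\Delta(\lambda)$, and Lemma 1 gives $R(\Delta(\lambda))\ge\varrho(\lambda)$. Both $\Delta$ and $\varrho$ are computable, and $\Delta$ is strictly decreasing. We take $\mathcal D=\Delta((0,1])$.

*Step 3: The bound is the rate distortion function for every tree.* Call a sign assignment $\chi$ *regular* if, for each $\sigma$, the sign $\chi(\sigma,m)$ is eventually constant in $m$.

A regular $\chi$ defines a function $y_\chi$. It equals $\chi(v)\epsilon_v$ on $S_v$, takes the limiting value at the right endpoint of each block, vanishes at $0$ and on $[\frac12,1]$, and is linear in the remaining gaps. This function is continuous, and $\|y_\chi\|_\infty\le1$.

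If $\chi$ satisfies constraint $\ell=(v,v',s)$ and $b=\chi(v)$, then for all four values of $N$,
$$\|bx_\ell+N-y_\chi\|_\infty=1,\qquad\|-bx_\ell+N-y_\chi\|_\infty=1+2\delta_\ell.\tag{12}$$

Without regularity, all constraints can be satisfied at once. Put $\chi(\sigma,2n)=+1$ exactly when $\sigma\in T^\uparrow$, and put $\chi(\sigma,2n+1)=\chi(\sigma n,0)$. Keep these signs on the sites of the first $m$ constraints and use $+1$ elsewhere. The result is a regular $\chi$ satisfying those $m$ constraints.

If $M<m$, reproduce $X$ by the nearer of $\pm y_\chi$ with probability $1-\beta_M$, and by the other one otherwise. If $M\ge m$, choose between them by a fair coin. The output is uniform on $\pm y_\chi$, so $I(X;Y)\le I(B,M;Y)\le\varrho(\lambda)$. By (12) the distortion is at most $\Delta(\lambda)+3\cdot2^{-m}$. Continuity of $R$ now gives
$$R(\Delta(\lambda))=\varrho(\lambda).\tag{13}$$

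*Step 4: A path gives an optimizer.* Let $p$ be a path of $T$. Put $\chi(\sigma,2n)=+1$ exactly when $\sigma$ is coordinatewise at least the initial segment of $p$ of the same length. Put $\chi(\sigma,2n+1)=\chi(\sigma n,0)$. All constraints hold.

If $\chi(\sigma,0)=+1$, then $\chi(\sigma n,0)=+1$ for all large $n$. If $\chi(\sigma,0)=-1$, then $\chi(\sigma n,0)=-1$ for all $n$. Thus $\chi$ is regular.

By (12), the uniform law on $\pm y_\chi$ is matched and has distortion $\Delta(\lambda)$. It therefore gives an optimal test channel.

*Step 5: An optimizer gives a path.* By (13) and Lemma 1, an optimal output law $Q$ at level $\Delta(\lambda)$ is matched. Since $F$ is continuous, $F(y)=1$ for every $y\in\operatorname{supp}Q$.

For such a $y$, equality holds in (11) for every $\ell$. Hence each constraint $(v,v',s)$ has a sign $b$ with $f_b\le1$. Evaluating at the two midpoints gives
$$b\,y(t_v)\ge\epsilon_v,\qquad bs\,y(t_{v'})\ge\epsilon_{v'}.$$
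Every site occurs in some constraint, so $|y(t_v)|\ge\epsilon_v$ for all $v$. The signs $\chi(v)=\operatorname{sign}y(t_v)$ are thus decidable from $y$ and satisfy all constraints. They are regular, because $y$ is continuous at the right endpoint of each block.

Let $H=\{\sigma:\chi(\sigma,0)=\chi(\varnothing,0)\}$. Then $\varnothing\in H$, and the third group of constraints gives $H\subset T^\uparrow$. For $\sigma\in H$ and all large $n$,
$$\chi(\sigma n,0)=\chi(\sigma,2n+1)=\chi(\sigma,2n)=\chi(\sigma,0),$$
so $\sigma n\in H$. By repeated search, $y$ computes a path $p$ of $T^\uparrow$.

The strings of $T$ lying coordinatewise below $p$ form an infinite tree with branching bounded by $p$. By König's lemma $T$ has a path. If $T$ is computable, the jump of $p$ computes the leftmost path of this subtree. By Lemma 3, any oracle for $Q$ computes a suitable $y$. ∎

*Proof of Theorem 5.* For (a), apply Lemma 6 to a computable tree which has paths but no hyperarithmetical one. The jump of a hyperarithmetical oracle is hyperarithmetical, so no such oracle computes an optimal output law.

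For (b), Lemma 6 and Theorem 1(c) give $\Sigma^1_1$-hardness. Being a program for a computable source is an arithmetical condition, so Lemma 4 and Theorem 1(a) give membership in $\Sigma^1_1$. They also give the statement about $\mathcal O$.

The map $T\mapsto P_T$ is continuous. If the set of sources with an optimizer were Borel, the set of trees with a path would be Borel, contradicting Theorem 1(c). ∎

## VII. Conclusion

On finite alphabets, the non-computability of the optimizer concerns only the passage from a problem to its solution. We have shown that on continuous alphabets a single computable memoryless source can have no computable optimizer. For the sources and levels of Theorems 3, 4 and 5(a), no algorithm produces test channels converging weakly to an optimizer with a computable error bound, even if it is designed for that source alone. The rate can still be computed to any precision.

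For squared error in dimension at least two, the PA degrees describe exactly what is needed in the worst case. For the supremum norm, no hyperarithmetical oracle suffices, while $\mathcal O$ does whenever an optimizer exists. In this setting the known sufficient conditions for existence cannot be sharpened to any Borel condition on the source that is also necessary.

For squared error we leave two cases undecided: scalar sources with unbounded discrete support, and bounded sources in dimensions two and three that fail condition (i) of Theorem 2.
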